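# A Public Sample Cannot Replace the Public Population

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning from a mixture of a private and a public population, in the model of Bassily, Moran and Nandi. Think of a clinic whose patient records are scarce and sensitive, while records of healthy people are public and plentiful. Is a large sample of the public population as useful as knowing its distribution? When the two populations coincide, a small public sample is known to suffice for every class of finite VC dimension.

We show that when the label determines the privacy status, the answer is no. We construct a class of VC dimension at most two that is agnostically learnable under pure differential privacy, at nearly the rate known for halfplanes, when the public distribution is known. From a public sample of any fixed size, no approximately private learner beats random guessing in the worst case, even on realizable data. For finite pieces of the class and a fixed private sample size, $\Theta(\log\log|\mathcal X|)$ public examples are necessary and sufficient, where $\mathcal X$ is the domain. The dual class is learnable from samples, so learnability in this model is not preserved by duality.

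## 1 Introduction

Some very simple classes, such as thresholds, cannot be learned under differential privacy (DP) [ALMM19]. Public data removes this obstacle when it comes from the same distribution as the private data [BNS13a]. For a class of VC dimension $d$, roughly $d/\alpha$ public examples yield an $\alpha$-cover of the class, from which a hypothesis can be selected privately [ABM19]. Thus a small sample makes learnable every class that full knowledge of the feature distribution would.

Bassily, Moran and Nandi [BMN20] introduced *Private-Public Mixture* (PPM) learning, in which the two populations may differ. Their main case is *label-determined* privacy: positive examples are private and negative examples are public. They showed that halfspaces remain learnable, by building a finite set of candidates from the public examples.

In this setting the public side is often abundant. A study of a rare disease may have a few hundred patients and a national registry of healthy controls. It is then tempting to treat the public distribution as known, and to expect a generalization argument to replace it by a sample afterwards. We ask whether this is always possible, and show that it is not.

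### Contributions

- **Separating a population from its samples:** We construct a class $\mathcal C$ of VC dimension at most two. Given the public distribution, a pure $\epsilon$-DP learner achieves excess error $\alpha$ with $\tilde O(\max(1/\alpha^2,1/(\epsilon\alpha)))$ examples (Theorem 5.5). Given instead $n$ examples and $m$ further public ones, every $(\epsilon,\delta)$-private learner has worst-case expected error at least $\frac12-7n\delta$ on realizable distributions. This holds for all $m$ and $\epsilon$, and for improper learners (Theorem 6.4).

- **The amount of public data needed:** For finite pieces of $\mathcal C$, with $n$ fixed and constant accuracy, the optimal $m$ is $\Theta(\log\log|\mathcal X|)$ (Theorem 6.5). In the homogeneous model the public sample complexity has a bound independent of the domain.

- **Failure of duality:** The dual of $\mathcal C$ is PPM learnable under pure DP (Theorem 7.2). In contrast, PAC learnability and approximate DP learnability are preserved by duality, because finiteness of the VC and Littlestone dimensions is. Hence no property of the concept-point matrix that is invariant under transposition characterizes PPM learnability.

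**Techniques:** A point is a long string with some blocks erased, together with a checksum. Anyone holding a *reference* string close to the target's strings can decode the checksums, and the problem then becomes one of learning orthants in $\mathbb R^4$. A learner who knows the public distribution uses its bitwise majority as a reference. If this reference is far from the target, the first differing bit lets the learner discard about half of the public mass. This works because a bit is erased in at most one point of any concept.

Independent public examples, however, leave some block erased in all of them. The private examples contain this block, so we must prove that they cannot pass it on. A Ramsey argument finds a point of the target such that the output distribution is nearly the same whether the private examples precede it or follow it. We then turn that point into a public one in two steps, neither of which the output can detect. Whether some other class needs more than $O(\log\log|\mathcal X|)$ public examples to replace the distribution remains open.

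**Related work:** Our upper bound uses a randomized form of the *containers* that Braverman, Kol, Moran and Saxena [BKMS19] built for halfspaces, in the spirit of probabilistic representations [BNS13b]. The sample complexity of public data has also been studied for query release [BCM+20], for distribution learning [BBC+23], and under distribution shift [STU25]. The distinction between knowing a marginal and sampling it arises in non-private semi-supervised learning too [GBB+19].

The Ramsey step follows [Bun16, ALMM19]; for thresholds, Dharangutte and Sanyal [DS26] obtain a lower bound with $\delta=O(1/n)$. Stemmer and Tsfadia [ST26] keep the VC dimension at two by having examples carry parts of a common list, a device related to our words $\kappa_t$. Moran, Shlimovich and Yan [MSY26] separate online from private learning for partial classes. In these lower bounds all examples are private.

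We also borrow decoding from a syndrome and a nearby string [DORS08], min-wise hashing [Bro97], random Cayley expanders [AR94], and the use of the Hilbert matrix against triangular matrices [KP70].

## 2 Preliminaries

**Notation:** Domains are countable, and a hypothesis is identified with the set of points it labels $1$. We write $[n]=\{1,\dots,n\}$, $\mathrm{TV}$ for total variation distance, and $|z-z'|$ for Hamming distance. The *dual* of a class $\mathcal C$ has domain $\mathcal C$ and concepts $x^*=\{c: x\in c\}$.

**Expected error:** For a distribution $\mathcal D$ on $\mathcal X\times\{0,1\}$, let $\mathrm{err}(h;\mathcal D)=\Pr_{(x,y)\sim\mathcal D}[h(x)\ne y]$.

**Chains and boxes:** A *chain* is a family of sets totally ordered by inclusion; we always include $\emptyset$. Given several chains, a *box* is an intersection of one member from each. For example, the cells of a countable partition are boxes of two chains: number the cells, and take unions of initial and of final segments.

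**Maximal correlation:** The maximal correlation of finite random variables $(U,V)$ is the largest correlation between a function of $U$ and a function of $V$. We use two facts.

- For independent pairs $(U_j,V_j)$, the maximal correlation between $(U_j)_j$ and $(V_j)_j$ is the maximum of those of the pairs [Wit75].
- If $\sigma$ is uniform in $\mathbb F_2^r$ and $v$ is independent of it, then $(\sigma,\sigma+v)$ has maximal correlation $\max_{\xi\neq0}|\mathbb E(-1)^{\xi\cdot v}|$, by Fourier expansion.

**Hilbert's inequality** [Sch11]**:** Real vectors $u,v$ satisfy $\big|\sum_{i\ne j}u_iv_j/(j-i)\big|\le\pi\|u\|_2\|v\|_2$.

**Definition 2.1 (Differential privacy [DMNS06]).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in O]\le e^\epsilon\Pr[\mathcal A(S')\in O]+\delta$ for all events $O$ and all datasets $S,S'$ differing in one entry. The case $\delta=0$ is *pure* DP.

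**Lemma 2.2 (Finite classes [MT07, KLNRS08]).** Given $K$ hypotheses and $O\big(\log(2K/\beta)\max(\frac1{\alpha^2},\frac1{\epsilon\alpha})\big)$ examples, the exponential mechanism is $\epsilon$-DP. With probability at least $1-\beta$, it selects a hypothesis whose expected error is within $\alpha$ of the best of the $K$.

## 3 Model and Definitions

Throughout, examples labeled $1$ are private and examples labeled $0$ are public. The *public population* $\mu$ of $\mathcal D$ is the law of $x$ given $y=0$; it is arbitrary if this event has probability zero.

**Definition 3.1 (Assisted and informed learners).** A learner with sample size $n$ receives $S\sim\mathcal D^n$.

- An *$m$-assisted* learner also receives $m$ independent points from $\mu$.
- An *informed* learner also receives $\mu$ itself.

The learner is *$(\epsilon,\delta)$-private* if, for every fixed value of the labels, the public examples and the additional input, it is $(\epsilon,\delta)$-DP as a function of the private examples. It is an *$(\alpha,\beta,\epsilon,\delta)$-learner* for $\mathcal C$ if, in addition, for every $\mathcal D$ its output $h$ satisfies
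$$\mathrm{err}(h;\mathcal D)\le\inf_{c\in\mathcal C}\mathrm{err}(c;\mathcal D)+\alpha$$
with probability at least $1-\beta$.

The PPM learners of [BMN20] are the case $m=0$. As in their definition, the guarantee is agnostic. This matters for informed learners, since on realizable data one could simply output the complement of the support of $\mu$. All our upper bounds are agnostic, and all our lower bounds use realizable distributions.

## 4 The Separating Class

The class is a disjoint union of finite classes $\mathcal C_{L,N}$, for integers $L\ge5$ and $N\ge1$. Each concept has $L$ points, and each point has $N$ blocks. Set
$$w=4^L,\quad W=wN,\quad r=(LW)^2,\quad D=8r,\quad q=2^N(ND+1)^{16W}.$$

**Points:** A *string* $z\in(\mathbb F_2^D)^N$ consists of $N$ blocks of $D$ coordinates. A *pattern* is a set $E\subseteq[N]$ of blocks to be erased. For a *checksum* $\sigma\in\mathbb F_2^r$, the point $\langle E,z,\sigma\rangle$ records $E$, $\sigma$, and the blocks of $z$ outside $E$. Coordinates in those blocks are *visible*. Let $\mathcal X_{L,N}$ be the set of all points. It has $(2^D+1)^N2^r$ elements.

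**Colors:** Fix a map $\chi$ from pairs $(E,z)$ to $\mathbb Z_q$ such that
$$\chi(E,z)=\chi(E',z')\ \text{ and }\ |z-z'|\le16W\quad\Longrightarrow\quad(E,z)=(E',z').\tag{1}$$
To obtain it, greedily color the strings with $(ND+1)^{16W}$ colors and append $E$.

**Lemma 4.1 (Checksums).** There are a linear map $H=(H_1,\dots,H_N):(\mathbb F_2^D)^N\to\mathbb F_2^r$ and a map $\tau:[L]\times\mathbb Z_q^{L-1}\to\mathbb F_2^r$ such that:

1. If $Hz+\tau(t,\kappa)=Hz'+\tau(t',\kappa')$ and $|z-z'|\le16W$, then $(z,t,\kappa)=(z',t',\kappa')$.
2. For every $j$ and every $\xi\ne0$, a uniformly random column $v$ of $H_j$ satisfies $|\mathbb E(-1)^{\xi\cdot v}|\le\frac12$. In particular, $H_j$ is surjective.

*Proof.* Choose both maps uniformly at random. A violation of the first item is specified by $z-z'$ and two arguments of $\tau$. There are at most $L^2q^{2L}$ possibilities, each of probability $2^{-r}$. With $X=LW\ge5120$ we have $ND+1\le X^3$, so
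$$\log_2(L^2q^{2L})\le X+96X\log_2X<r-1.$$
By Hoeffding's inequality, the second item fails with probability at most $2N2^re^{-D/8}=2N(2/e)^r<\frac12$. ∎

**Concepts:** A concept of $\mathcal C_{L,N}$ is described by:

- strings $z_1,\dots,z_L$ that agree outside a set $M$ of at most $W$ coordinates;
- pairwise disjoint patterns $E_1,\dots,E_L$;
- words $a\in\mathbb Z_q^{L-1}$ and $b\in\mathbb Z_q^{L}$ satisfying
$$\sum_{k<t}a_k+\sum_{k\ge t}b_k=\chi(E_t,z_t)\qquad\text{for all }t\in[L].\tag{2}$$

Let $\kappa_t=(a_1,\dots,a_{t-1},b_{t+1},\dots,b_L)$. The concept is the set $c=\{x_1,\dots,x_L\}$, where
$$x_t=\langle E_t,\ z_t,\ Hz_t+\tau(t,\kappa_t)\rangle .$$
Finally, $\mathcal X$ is the disjoint union of the *components* $\mathcal X_{L,N}$, and $\mathcal C$ is the union of the classes $\mathcal C_{L,N}$.

The words $a,b$ are designed so that a concept can be cut at any position.

**Observation 4.2.** Fix $t$, the strings and the patterns. Each value of $\kappa_t$ extends to exactly one solution of (2). The points $x_1,\dots,x_t$ are determined by $\kappa_t$ and $(E_k,z_k)_{k\le t}$. The remaining points are determined by $\kappa_t$ and $(E_k,z_k)_{k>t}$.

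*Proof.* Equations $t,t-1,\dots,1$ of (2) successively determine $b_t,b_{t-1},\dots,b_1$. Equations $t+1,\dots,L$ successively determine $a_t,\dots,a_{L-1}$. ∎

Given a reference string $\theta$, call a concept *close* if all its strings are within distance $8W$ of $\theta$, and *far* otherwise. For this purpose we fix one description of each concept. Close concepts behave like orthants.

**Lemma 4.3 (Close concepts).** For every $\theta$ there are maps $\phi$ and $\psi$ into $\mathbb R^4$ such that, for all $x\in\mathcal X_{L,N}$ and all close $c$,
$$x\in c\iff\phi(x)\le\psi(c)\ \text{ coordinatewise}.$$

*Proof.* Call $x$ *decodable* if $x=\langle E,z,Hz+\tau(t,\kappa)\rangle$ for some $(z,t,\kappa)$ with $|z-\theta|\le8W$. This triple is unique by Lemma 4.1. The *left word* of $x$ consists of the first $t-1$ entries of $\kappa$. Its *right word* consists of $\chi(E,z)$ minus the sum of the entries of $\kappa$, followed by the last $L-t$ entries of $\kappa$. We claim that
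$$x\in c\iff x\text{ is decodable, its left word is a prefix of }a,\text{ and its right word is a suffix of }b.\tag{3}$$
The point $x_t$ has words $a_{<t}$ and $b_{\ge t}$, which gives one direction. Conversely, the right side forces $\kappa=\kappa_t$ and, by (2), $\chi(E,z)=\chi(E_t,z_t)$. Then (1) gives $x=x_t$.

The words with a given prefix form an interval in lexicographic order, so the prefix condition is a pair of inequalities on the rank of $a$. The same holds for $b$, read backwards. These four inequalities define $\phi$ and $\psi$. On points that are not decodable, let $\phi$ exceed every value of $\psi$. ∎

**Corollary 4.4.** The VC dimension of $\mathcal C$ is at most two.

*Proof.* Take $x_t,x_{t'},x_{t''}\in c$ with $t<t'<t''$, and let $c'$ contain $x_t$ and $x_{t''}$. Every coordinate is visible in one of these two points. So all strings of $c$ and $c'$ agree outside at most $2W$ coordinates, and both concepts are close to $\theta=z_1$. By (3), the words $a',b'$ of $c'$ have prefix $a_{<t''}$ and suffix $b_{\ge t}$ respectively. Hence $x_{t'}\in c'$, and no triple is shattered. ∎

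To treat far concepts, fix also an order of the $ND$ coordinates. Let $f(x)$ be the first visible coordinate at which $x$ differs from $\theta$, or $\infty$ if there is none. For a far concept $c$, let $\Delta$ be the set of coordinates outside $M$ at which its strings differ from $\theta$. Let $i(c)$ be the first element of $\Delta\cup M$, and call $c$ *lucky* if $i(c)\in\Delta$.

**Lemma 4.5 (Far concepts).** Under a uniformly random order, a far concept is lucky with probability at least $\frac78$. If $c$ is lucky, then $i(c)$ is the first coordinate at which $z_1$ differs from $\theta$. Moreover, $f(x)=i(c)$ for all $x\in c$ with at most one exception.

*Proof.* We have $|\Delta|>7W\ge7|M|$, which gives the probability bound. Every $z_t$ differs from $\theta$ on all of $\Delta$ and nowhere outside $\Delta\cup M$. So if $c$ is lucky, the first difference of every $z_t$ is $i(c)$. The patterns are disjoint, so at most one of them erases this coordinate. ∎

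## 5 Learning from a Known Public Population

### Overview

A set $h$ is an *$\alpha$-container* for $c$ if $c\subseteq h$ and $\mu(h\setminus c)\le\alpha$. Then $\mathrm{err}(h;\mathcal D)\le\mathrm{err}(c;\mathcal D)+\alpha$, whatever the private population is. Using $\mu$ alone, we generate a random set that is a container for any given concept with probability bounded below in terms of $\alpha$. The learner generates many such sets and selects one privately.

We describe the construction for any countable disjoint union of finite classes, as we will reuse it in Section 7. Set $R=\lceil16\ln(2/\alpha)\rceil$ and $\gamma=1/\lceil56R/\alpha\rceil$. The construction accesses $\mu$ only through draws and *estimates*, which are numbers $\hat\mu(A)\in[0,1]$ within $\gamma$ of $\mu(A)$. An informed learner uses the exact values.

**Covering a box:** The procedure $\mathsf{Cover}$ takes $\ell$ chains. For each chain it obtains estimates for all members, picks $k\in[1/\gamma]$ uniformly, and forms the union of the members with $\hat\mu(A)\le k\gamma$. It returns the intersection of the $\ell$ unions.

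**Observation 5.1.** For any fixed box of the $\ell$ chains, $\mathsf{Cover}$ returns a $3\ell\gamma$-container with probability at least $\gamma^\ell$.

*Proof.* Let $A$ be the box's member of one chain. With probability $\gamma$, the chosen $k$ is the least one with $\hat\mu(A)\le k\gamma$. The union then contains $A$ and has mass at most $(k+1)\gamma\le\mu(A)+3\gamma$. The excess masses of the $\ell$ unions add. ∎

**Definition 5.2 (Splitter).** A *splitter* for a component is a randomized procedure that takes a subset $Y$ of the component and outputs eight chains, with the following property. For each concept $c$ of the component, with probability at least $\gamma/15$ there are boxes $B$, $P$, $V$ of the first four, next two and last two chains, respectively, such that
$$B\cup P\ \subseteq\ c\ \subseteq\ B\cup P\cup V\qquad\text{and}\qquad\mu(V\cap Y)\le\tfrac{15}{16}\mu(Y)+\gamma.\tag{4}$$

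**Lemma 5.3.** The class $\mathcal C_{L,N}$ has a splitter that uses $2ND$ non-adaptive estimates.

*Proof.* For each coordinate $i$ and each bit, estimate the mass of the points of $Y$ in which $i$ is visible and equals that bit. Let $\theta_i$ be the bit with the larger estimate. The points of $Y$ that visibly differ from $\theta$ at $i$ then have mass at most $\mu(Y)/2+\gamma$.

Draw a random order of the coordinates. Output the four chains of sublevel sets of the coordinates of $\phi$, two chains for the partition into singletons, and two chains for the partition into level sets of $f$.

If $c$ is close, take $B=c$ and $P=V=\emptyset$, by Lemma 4.3. Otherwise $c$ is lucky with probability at least $\frac78$. In that case take $B=\emptyset$, $V=\{x:f(x)=i(c)\}$ and $P=c\setminus V$. By Lemma 4.5, $P$ has at most one point. ∎

> **Algorithm 1** $\mathcal A_{\mathsf{Cont}}$: a random container
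>
> **Input:** accuracy $\alpha$, access to $\mu$.
>
> 1. With probability $\frac12$, return $\mathsf{Cover}$ of the two chains for the partition into components.
> 2. Otherwise draw a point from $\mu$, let $Y$ be its component, and set $h\leftarrow\emptyset$.
> 3. Repeat $R$ times:
>    - Run the splitter of this component on $Y$.
>    - Apply $\mathsf{Cover}$ to its three groups of chains, obtaining $B',P',V'$.
>    - Set $h\leftarrow h\cup B'\cup P'$ and $Y\leftarrow Y\cap V'$.
> 4. Return $h\cup Y$.

**Lemma 5.4.** Suppose every component has a splitter. For every $\mu$ and $c$, Algorithm 1 returns an $\alpha$-container for $c$ with probability at least
$$p(\alpha)=\tfrac\alpha4(\gamma^9/15)^R=e^{-O(\log^2(2/\alpha))}.$$

*Proof.* If the component of $c$ has mass at most $\alpha/2$, Step 1 succeeds with probability at least $\gamma^2/2$, since $6\gamma\le\alpha/2$.

Otherwise Step 2 is reached and selects this component with probability at least $\alpha/4$. In each round, given the past, with probability at least $\gamma^9/15$ condition (4) holds and all three boxes are covered as in Observation 5.1.

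Such a round preserves the inclusion $c\subseteq h\cup Y$. It increases $\mu(h\setminus c)$ by at most $18\gamma$, and the new $Y$ has mass at most $\frac{15}{16}\mu(Y)+7\gamma$. After $R\ge12$ such rounds, the excess mass is at most
$$18R\gamma+(15/16)^R+112\gamma\le28R\gamma+\alpha/2\le\alpha.\qquad∎$$

> **Algorithm 2** $\mathcal A_{\mathsf{Learn}}$: learning from containers
>
> **Input:** dataset $S$, parameters $\alpha,\beta,\epsilon$, access to $\mu$.
>
> 1. Run $\mathcal A_{\mathsf{Cont}}$ with accuracy $\alpha/3$ independently $\lceil\ln(3/\beta)/p(\alpha/3)\rceil$ times.
> 2. Let $\mathcal G$ consist of the results and the all-ones hypothesis.
> 3. Select a hypothesis from $\mathcal G$ by the exponential mechanism on $S$.

**Theorem 5.5 (Informed learning).** For all $\alpha,\beta,\epsilon\in(0,1)$, Algorithm 2 is an informed $(\alpha,\beta,\epsilon,0)$-learner for $\mathcal C$ with sample size
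$$n=O\left(\Big(\log^2\frac2\alpha+\log\frac1\beta\Big)\max\Big(\frac1{\alpha^2},\frac1{\epsilon\alpha}\Big)\right).$$

*Proof.* The family $\mathcal G$ does not depend on $S$, so privacy follows from Lemma 2.2. Fix $c$ whose error is within $\alpha/3$ of the infimum. By Lemmas 5.3 and 5.4, with probability at least $1-\beta/3$ the family $\mathcal G$ includes an $\alpha/3$-container for $c$. Apply Lemma 2.2 with parameters $\alpha/3$ and $\beta/3$. ∎

**Estimates from samples:** The number of calls to $\mathsf{Cover}$ and to the splitter is bounded in terms of $\alpha$ and $\beta$. An assisted learner can serve each call with a fresh batch of public points. A chain has VC dimension at most one, so $O_{\alpha,\beta}(1)$ points estimate all its members. The splitter of Lemma 5.3 needs $O_{\alpha,\beta}(\log(ND))$ points, by Hoeffding's inequality and a union bound.

Choose the constants so that all estimates are accurate with probability at least $1-\beta/3$. On that event the run coincides with one in which any inaccurate estimate is replaced by the exact value, and the proof above applies to that run. Hence $\mathcal C_{L,N}$ has an $m$-assisted learner with the same $n$ and
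$$m=O_{\alpha,\beta}(\log(ND))=O_{\alpha,\beta}(\log\log|\mathcal X_{L,N}|).\tag{5}$$

## 6 Learning from a Public Sample

### Overview

We now show that the growth of $m$ in (5) is unavoidable. We begin with two general lemmas. The first says that a private output cannot reveal how its input is ordered relative to a test position. The second says that a distribution nearly determined by each of two weakly correlated variables is nearly constant. We then apply both to a random concept.

**Lemma 6.1 (Flattening).** Fix $n$ and $\epsilon,\lambda>0$. For every $k$ there is $\Lambda(k)$ with the following property. Let $I$ be a set of at least $\Lambda(k)$ integers. For the $n$-subsets $T\subseteq I$, let $P_T$ be distributions on a common finite set such that
$$P_T(O)\le e^\epsilon P_{T'}(O)+\delta\quad\text{for all }O\text{ whenever }|T\cap T'|=n-1 .$$
Let $(g_t)_{t\in I}$ be $[0,1]$-valued functions on that set. Then there is $J\subseteq I$ with $|J|\ge k$ such that all the numbers $\mathbb E_{P_T}g_t$, for $T\subseteq J$ and $t\in J\setminus T$, lie in one interval of length $n\delta+\lambda$.

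*Proof.* Let $\xi=\lambda/(3n)$, and choose $\ell\ge3$ with $\pi e^\epsilon/(\ln\ell-1)\le\xi$. Color each $(n+1)$-set $S=\{t_0<\dots<t_n\}$ by the vector $(\mathbb E_{P_{S\setminus\{t_\rho\}}}g_{t_\rho})_{\rho=0}^n$, rounded down to multiples of $\xi$. If $I$ is large enough, Ramsey's theorem gives a monochromatic set $J$ of size at least $\max(k,\ell+n)$. Let its color be $(p_0,\dots,p_n)$.

Fix $\rho\in[n]$. Let $T_0$ consist of the $\rho-1$ smallest and the $n-\rho$ largest elements of $J$. Pick $s_1<\dots<s_\ell$ among the other elements. Write $P_i=P_{T_0\cup\{s_i\}}$ and $G_{ij}=\mathbb E_{P_i}g_{s_j}$. For $i<j$, the difference $G_{ij}-G_{ji}$ is within $\xi$ of $p_\rho-p_{\rho-1}$.

Write the pointwise minimum $\min(P_i,e^\epsilon P_1)$ as $\varphi_iP_1$, with $0\le\varphi_i\le e^\epsilon$. The measure $P_i-\varphi_iP_1$ is nonnegative and has mass at most $\delta$. So $G_{ij}-\mathbb E_{P_1}[\varphi_ig_{s_j}]\in[0,\delta]$.

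Let $\Sigma=\sum_{i<j}1/(j-i)\ge\ell(\ln\ell-1)$. Applying Hilbert's inequality inside the expectation over $P_1$ gives
$$\Big|\sum_{i<j}\frac{G_{ij}-G_{ji}}{j-i}\Big|\le\pi e^\epsilon\ell+\delta\Sigma\le(\xi+\delta)\Sigma .$$
Hence $|p_\rho-p_{\rho-1}|\le\delta+2\xi$. All the numbers in the statement therefore lie in an interval of length $n(\delta+2\xi)+\xi\le n\delta+\lambda$. ∎

**Lemma 6.2 (Decoupling).** Let $(U,V)$ have maximal correlation at most $\frac12$, and let $V'$ be an independent copy of $V$. If $K$ and $K'$ are maps into the distributions on a finite set, then
$$\mathbb E\,\mathrm{TV}(K'(V),K'(V'))\le3\,\mathbb E\,\mathrm{TV}(K(U),K'(V)).$$

*Proof.* Let $u(U)$ and $v(V)$ be $\{0,1\}$-valued, with standard deviations $s_u$ and $s_v$. Then
$$\mathbb E|u-v|\ge\mathrm{Var}(u-v)\ge s_u^2+s_v^2-s_us_v\ge\tfrac34s_v^2=\tfrac38\,\mathbb E|v(V)-v(V')|.$$
Integrating over level sets extends the inequality between the two ends to real-valued $u,v$. Apply it to the probability of each outcome under $K$ and $K'$, and sum over outcomes. ∎

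**The hard distribution:** Fix an $(\epsilon,\delta)$-private $m$-assisted algorithm $\mathcal A$ with sample size $n$, and fix $\lambda>0$. Put $\eta=n\delta+\lambda$ and $k_0=\max(\Lambda(2n+1),\lceil(n+1)^2/\lambda\rceil)$. Assume that
$$L\ge\max\big(5,\ \Lambda(k_0),\ \log_2(1/\lambda)\big),\qquad N\ge(3L)^{n+m+2}.\tag{6}$$
We restrict the output of $\mathcal A$ to $\mathcal X_{L,N}$. Draw a concept $c$ as follows.

1. For each block $j$, draw a subcube $F_j\subseteq\mathbb F_2^D$ by choosing $w$ free coordinates and the values of the others uniformly at random. Let $F=\prod_jF_j$.
2. Draw $z_1,\dots,z_L$ independently and uniformly from $F$.
3. Assign each block independently to at most one pattern, choosing each $E_t$ with probability $1/(3L)$.
4. Draw $(a,b)$ uniformly among the solutions of (2).

By Observation 4.2, each fixed $\kappa_t$ is uniform and independent of the choices in the first three steps.

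Let $\mu_F$ be the law of $\langle E,z,\sigma\rangle$ with independent entries: $E$ contains each block independently with probability $1/(3L)$, $z$ is uniform in $F$, and $\sigma$ is uniform. Let $\omega$ consist of all the choices above, $n$ independent fair labels, and $n+m$ independent *public points* from $\mu_F$.

For an $n$-set $T\subseteq[L]$, build an input for $\mathcal A$ by assigning the elements of $T$ to the $n$ slots of the dataset in random order. A slot with label $1$ and element $t$ receives $x_t$. A slot with label $0$ receives its own public point. The last $m$ public points form the additional input.

Let $K_T(\omega)$ be the law of the output $h$, and let $P_T$ be the joint law of $(\omega,h)$. If $T$ and $T'$ differ in one element, the orders can be coupled so that the inputs differ in at most one private example. Thus the laws $P_T$ satisfy the hypothesis of Lemma 6.1.

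**Choosing a cut:** We apply Lemma 6.1 twice. First use the error functions
$$g_t(\omega,h)=\tfrac12\big(1-h(x_t)+\mu_F(h)\big).$$
This gives $J\subseteq[L]$ with $|J|\ge k_0$ such that
$$\text{the numbers }\mathbb E_{P_T}g_t,\text{ for }T\subseteq J\text{ and }t\in J\setminus T,\text{ differ by at most }\eta.\tag{7}$$

Next, consider $t\in J$ with at least $n$ elements of $J$ on each side. Let $d_t$ be the least TV distance between a mixture of laws $P_T$ with $T\subseteq J$ below $t$ and a mixture of laws $P_{T'}$ with $T'\subseteq J$ above $t$. By the minimax theorem, some $[0,1]$-valued $g'_t$ satisfies $\mathbb E_{P_T}g'_t-\mathbb E_{P_{T'}}g'_t\ge d_t$ for all such $T,T'$. For the other $t\in J$ set $g'_t=0$.

Apply Lemma 6.1 to these functions inside $J$, with $k=2n+1$. Let $t$ be the $(n+1)$-st element of the resulting set. Then $d_t\le\eta$. So there are mixtures $K^-$ and $K^+$ of the maps $K_T$, over sets $T\subseteq J$ below and above $t$ respectively, such that
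$$\mathbb E_\omega\,\mathrm{TV}(K^-(\omega),K^+(\omega))\le\eta.\tag{8}$$

From now on we describe $\omega$ using $\kappa_t$ in place of $(a,b)$. Fix the labels, the public points and $\kappa_t$. By Observation 4.2, $K^-$ then depends only on $(E_k,z_k)_{k\le t}$, and $K^+$ depends only on $(E_k,z_k)_{k>t}$.

**Claim 6.3.** For $h\sim K^+(\omega)$, we have $\mathbb E\,h(x_t)\le\mathbb E\,\mu_F(h)+11\eta+7\lambda$.

*Proof.* Let $E^*$ be an independent copy of $E_t$, and let $\sigma^*$ be an independent uniform checksum. Define
$$x'=\langle E^*,z_t,Hz_t+\tau(t,\kappa_t)\rangle,\qquad x''=\langle E^*,z_t,\sigma^*\rangle .$$
Given $F$, the string $z_t$ is independent of $h\sim K^+$. Hence $\mathbb E\,h(x'')=\mathbb E\,\mu_F(h)$. It remains to compare $x_t$ with $x'$, and $x'$ with $x''$.

*Step 1: replacing the pattern.* Let $U=(E_1,\dots,E_t)$ and $V=(E_{t+1},\dots,E_L)$. We show that their maximal correlation is at most $\frac12$. Blocks are assigned independently, so it suffices to consider one block.

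Let $u$ and $v$ be functions of the block's assignment within $U$ and within $V$. Shift each so that it vanishes when the block lies in no pattern on its side. Then $uv=0$, so $|\mathrm{Cov}(u,v)|=|\mathbb Eu\,\mathbb Ev|$. Each function is nonzero with probability at most $\frac13$. By Cauchy–Schwarz, $\mathrm{Var}(u)\ge2(\mathbb Eu)^2$, and likewise for $v$. This gives the bound $\frac12$.

Condition on all of $\omega$ except $(U,V)$ and apply Lemma 6.2. By (8), replacing $K^+(V)$ by $K^+(V')$ changes $\mathbb E\,h(x_t)$ by at most $3\eta$. Since $(V',E_t)$ has the same law as $(V,E^*)$,
$$|\mathbb E\,h(x_t)-\mathbb E\,h(x')|\le3\eta.\tag{9}$$

*Step 2: replacing the checksum.* Condition on all patterns, including $E^*$ and those of the public points. By (6), except with probability at most $e^{-3L}\le\lambda$, some block $j$ is erased by $E^*$ and in every public point. Fix the first such $j$, and let $u_k$ be block $j$ of $z_k$.

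Condition further on all of $\omega$ except $F_j$ and $u_1,\dots,u_L$. These keep their original joint law, because no public point displays block $j$. Let $\eta'$ be the conditional value of the left side of (8).

The point $x'$ is now a fixed function of $\sigma=H_ju_t$, which is uniform. Replacing $\sigma$ by an independent uniform vector turns $x'$ into $x''$. So we must show that $h$ is nearly independent of $\sigma$.

Choose $i$ uniformly among the free coordinates of $F_j$ on which $u_1,\dots,u_t$ all agree. If there is none, choose it uniformly among all free coordinates. Let $Q^\pm$ be the law of $(h,\sigma,i)$ when $h\sim K^\pm$, so that $\mathrm{TV}(Q^-,Q^+)\le\eta'$. Let $v_i$ be column $i$ of $H_j$. We use two facts.

**(a)** *The law $Q^+$ is invariant under the map $(h,\sigma,i)\mapsto(h,\sigma+v_i,i)$.* Given $F_j$, the pair $(u_t,i)$ is independent of $h\sim K^+$. By symmetry it consists of a uniform vertex of $F_j$ and an independent uniform free coordinate. Flipping bit $i$ of $u_t$ preserves this law.

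**(b)** *The law $Q^-$ is within $\lambda$ of the law $\tilde Q$ obtained by replacing $i$ with an independent uniform element of $[D]$.* Condition on $u_1,\dots,u_t$ and $h\sim K^-$. Let $A$ be the set of coordinates on which these strings do not all agree. The free coordinates of $F_j$ are then $A$ together with a uniform $(w-|A|)$-subset of $[D]\setminus A$. So $i$ is uniform on $[D]\setminus A$ unless $|A|=w$. The total distance is at most $w/D+(1-2^{1-t})^w\le2^{-L}\le\lambda$.

By (a) and (b), the map in (a) moves $\tilde Q$ by at most $2(\eta'+\lambda)$ in TV distance. Let $\Gamma(\sigma)$ be the law of $h\sim K^-$ given $\sigma$. Since $\sigma$ is uniform, this says that
$$\mathbb E\,\mathrm{TV}\big(\Gamma(\sigma),\Gamma(\sigma+v_i)\big)\le2(\eta'+\lambda)$$
for independent uniform $\sigma$ and $i$.

By Lemma 4.1, the pair $(\sigma,\sigma+v_i)$ has maximal correlation at most $\frac12$. Lemma 6.2 therefore gives $\mathbb E\,\mathrm{TV}(\Gamma(\sigma),\Gamma(\sigma'))\le6(\eta'+\lambda)$ for independent uniform $\sigma,\sigma'$. So for $h\sim K^-$, the conditional expectations of $h(x')$ and $h(x'')$ differ by at most $6(\eta'+\lambda)$.

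Passing to $K^+$ changes each expectation by at most $\eta'$. Averaging over the conditioning, and adding the probability that no block $j$ exists, we get
$$|\mathbb E\,h(x')-\mathbb E\,h(x'')|\le8\eta+7\lambda .$$
Together with (9), this proves the claim. ∎

**Theorem 6.4 (No public sample suffices).** For all $n$ and all $\epsilon,\zeta>0$ there is $L_0$ such that the following holds for all $m,\delta\ge0$, all $L\ge L_0$ and all $N\ge(3L)^{n+m+2}$. For every $(\epsilon,\delta)$-private $m$-assisted algorithm with sample size $n$, there is a distribution $\mathcal D$ realizable by $\mathcal C_{L,N}$ on which
$$\mathbb E\,\mathrm{err}(h;\mathcal D)\ge\tfrac12-7n\delta-\zeta .$$
In particular, for no $n$, $m$ and $\epsilon$ does $\mathcal C$ have an $m$-assisted $(0.1,0.1,\epsilon,\frac1{100n})$-learner with sample size $n$.

*Proof.* Take $\lambda=\zeta/12$, and let $L_0$ be the bound on $L$ in (6). It does not depend on $m$ or $\delta$. By Claim 6.3, some $T\subseteq J\setminus\{t\}$ has $\mathbb E_{P_T}g_t\ge\frac12-5.5\eta-3.5\lambda$. So every number in (7) is at least $\frac12-6.5\eta-3.5\lambda$.

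Given $(F,c)$, consider the distribution with a fair label, positive points uniform on $\{x_s:s\in J\}$, and negative points drawn from $\mu_F$. Generate the dataset and the positive test point from $n+1$ independent uniform elements of $J$. These elements are distinct except with probability at most $(n+1)^2/|J|\le\lambda$.

Given that they are distinct, the expected error, averaged also over $(F,c)$, is an average of the numbers in (7). The overall expected error is therefore at least $\frac12-6.5\eta-4.5\lambda$.

To make the distribution realizable, condition $\mu_F$ on the complement of $c$. Its checksum is uniform, so $\mu_F(c)\le L2^{-r}$. The expected error thus changes by at most $(n+m+1)L2^{-r}\le\lambda$. Hence some $(F,c)$ has expected error at least $\frac12-6.5n\delta-12\lambda$.

For the last assertion, a learner with $\alpha=\beta=0.1$ has expected error at most $0.2$ on realizable distributions. Taking $\zeta=0.1$ gives a lower bound of $0.33$. ∎

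The range of $\delta$ is optimal up to a constant factor. Empirical risk minimization on $\lfloor\delta n\rfloor$ randomly chosen examples is $(0,\delta)$-DP, and it learns $\mathcal C$ to constant accuracy once $\delta n$ is a large constant.

**Theorem 6.5 (Public sample complexity).** Fix $\epsilon\in(0,1)$, any sufficiently large $n$, and $\delta\le\frac1{100n}$. There is $L$ such that the least $m$ for which $\mathcal C_{L,N}$ has an $m$-assisted $(0.1,0.1,\epsilon,\delta)$-learner with sample size $n$ is
$$\Theta(\log\log|\mathcal X_{L,N}|)\qquad\text{as }N\to\infty .$$
The constant in the lower bound depends on $n$ and $\epsilon$.

*Proof.* The upper bound is (5). For the lower bound, fix $L\ge L_0$ from Theorem 6.4 with $\zeta=0.1$. A learner can exist only if $N<(3L)^{n+m+2}$, that is, $m>\log N/\log(3L)-n-2$. For fixed $L$, we have $\log\log|\mathcal X_{L,N}|=\Theta(\log N)$. ∎

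## 7 Learning the Dual Class

The only step of Algorithm 2 that needs an unbounded public sample is the computation of the reference. In the dual class a public example is a whole concept, in which nothing is erased. A single example can then serve as the reference.

**Lemma 7.1.** The dual of $\mathcal C_{L,N}$ has a splitter that uses one draw from $\mu$ and no estimates.

*Proof.* Here $\mu$ is a distribution over concepts, and $Y\subseteq\mathcal C_{L,N}$. Write $z_1(c)$ for the first string of $c$. Draw $c'\sim\mu$. If $c'\in Y$ let $\theta=z_1(c')$, and otherwise let $\theta$ be arbitrary. Independently draw a random order of the coordinates. For a target $x^*$, put
$$\begin{aligned}
B&=\{c\text{ close}:\ \phi(x)\le\psi(c)\},\\
P&=\{c\text{ lucky}:\ x\text{ is the exceptional point of }c\text{ in Lemma 4.5}\},\\
V&=\{c\text{ lucky}:\ i(c)=f(x)\}\ \cup\ \{c\text{ far and not lucky}\}.
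\end{aligned}$$
Lemmas 4.3 and 4.5 give $B\cup P\subseteq x^*\subseteq B\cup P\cup V$.

These sets are boxes of chains that do not depend on $x$. For $B$, use the superlevel sets of the coordinates of $\psi$. For $P$, partition the lucky concepts by their exceptional point, with one cell for those having none. For $V$, partition them by $i(c)$, and add the far concepts that are not lucky to the members of both chains.

If $\mu(Y)\le\gamma$, the inequality in (4) is automatic. Otherwise $c'\in Y$ with probability at least $\gamma$. Condition on this event, and let $\nu=\mu(\cdot\mid Y)$.

Compare strings lexicographically, using the chosen order of coordinates. By Lemma 4.5, the lucky concepts with a given value of $i(c)$ all have $z_1(c)$ strictly on the same side of $\theta$. Since $\theta$ is itself the first string of a draw from $\nu$, the heavier side has expected $\nu$-mass at most $\int_0^1\max(s,1-s)\,ds=\frac34$.

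The far concepts that are not lucky have expected mass at most $\frac18$. Hence $\mathbb E\,\nu(V)\le\frac78$. By Markov's inequality, $\nu(V)\le\frac{15}{16}$ with probability at least $\frac1{15}$. ∎

**Theorem 7.2 (PPM learnability is not self-dual).** For all $\alpha,\beta,\epsilon\in(0,1)$, the dual of $\mathcal C$ has an $(\alpha,\beta,\epsilon,0)$-PPM learner with finite sample size. The class $\mathcal C$ itself has no $(0.1,0.1,\epsilon,\frac1{100n})$-PPM learner of any sample size $n$.

*Proof.* The dual of $\mathcal C$ is the disjoint union of the duals of its components. Use Lemmas 7.1 and 5.4, obtaining estimates from samples as at the end of Section 5. Algorithm 2 then builds $\mathcal G$ from a number $m$ of public points that depends only on $\alpha$ and $\beta$.

Take these points from the first half of the dataset, and run the exponential mechanism on the second half. If the first half has fewer than $m$ public examples, output the all-ones hypothesis. This is private, since the candidates depend only on the labels and the public examples.

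If $\Pr[y=0]\le\alpha/2$, the all-ones hypothesis has error at most $\alpha/2$, and it is either the output or a candidate. Otherwise, for $n$ large in terms of $\alpha$ and $\beta$, the first half contains $m$ public examples with probability at least $1-\beta/2$. In both cases Algorithm 2, run with confidence parameter $\beta/2$, gives the required guarantee. The second assertion is Theorem 6.4 with $m=0$. ∎
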